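# UNIFORM BOUNDS ON OSCILLATION IN CASCADES OF DEFINABLE SYMMETRIC NETWORKS

Claude

*Autonomous unpublished manuscript*

Oscillation in a cascade of symmetric neural nets is studied. When the units are given by smooth functions definable in an o-minimal structure, as tanh is, and have outputs of positive slope, the number of times a unit can change direction is bounded independently of the weights, constant inputs, time constants and initial state. This follows from a uniform finiteness theorem for definable gradient systems which holds in every o-minimal structure.

## Cascades

Consider a net with activation dynamics

$$\dot x_i=\kappa_i\,a_i(x_i)\Big[b_i(x_i)+I_i-\sum_k c_{ik}d_k(x_k)\Big],\qquad i=1,\dots,n. \tag{1}$$

We call it a *cascade of symmetric nets* if $[c_{ik}]$ is block triangular with symmetric diagonal blocks. Hirsch [1] extended the Cohen-Grossberg Liapunov function [2] to such cascades, assuming hyperbolic equilibria and a bounded attracting set. For a single symmetric net with analytic activations, Forti and Tesi [3] proved convergence without hyperbolicity. These results do not say how much a trajectory can oscillate before it settles.

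An *o-minimal structure* is a collection of subsets of the spaces $\mathbf R^n$, called *definable*. It contains the semialgebraic sets, is closed under Boolean operations, products and projections, and has only finite unions of intervals as subsets of $\mathbf R$. (Points count as intervals.) A function is definable if its graph is, and a *definable family* consists of the slices of one definable set or function. One such structure contains exp and all restricted analytic functions; see [4].

**Theorem 1** Fix $n$ and $C^1$ functions $a_i,b_i,d_i$ on open intervals, definable in one o-minimal structure, with $a_i>0$ and $d_i'>0$. There is a number $N$ with the following property. For all $\kappa_i>0$, all constant inputs $I_i$, and all weights making (1) a cascade of symmetric nets, the time interval of any solution is a union of at most $N$ intervals on which every $x_i$ is monotone. The same holds for inputs $I(t)$ from a family of $C^1$ functions definable in that structure, with $N$ depending on the family.

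Thus for Hopfield's equations with tanh units, $N$ depends only on the number of units. Every bounded trajectory converges, whatever the equilibria are like, and each output has total variation at most $2N$.

Theorem 1 is a special case of a result on cascades of gradient systems

$$\dot x^j=-\nabla_{x^j}U_j(x^0,\dots,x^j),\qquad j=0,\dots,l. \tag{2}$$

From now on the o-minimal structure is arbitrary.

**Theorem 2** Let the $U_j$ range over definable families of $C^1$ functions on open sets, and assume that solutions of (2) are determined by their initial values. Let $S$ range over a definable family of sets. There is an $N$ such that every solution of every one of these cascades lies in $S$ for a set of times consisting of at most $N$ intervals.

The main work is the case of one component, where we can allow nonsmooth potentials. Let $\partial f$ denote Clarke's generalized gradient.

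**Theorem 3** Let $f$ range over a definable family of locally Lipschitz functions on open subsets of $\mathbf R^n$, and $S$ over a definable family of subsets of $\mathbf R^n$. There is an $N$ such that for every $f$, every $S$, and every locally absolutely continuous curve with $-\dot y\in\partial f(y)$ almost everywhere, the set $\{t:y(t)\in S\}$ consists of at most $N$ intervals.

This also applies to learning. If a net built from ReLU, sigmoid and softmax units is trained by gradient flow on the cross-entropy, the number of times it changes its classification of a given input is bounded in terms of the architecture and the sample size.

For polynomial cascades with one-dimensional components, bounds of this kind are due to Khovanskii [5]. D'Acunto and Kurdyka [6] bounded the lengths of gradient trajectories uniformly in definable families. Finiteness of the number of visits to $S$ was conjectured by Moussu and Kurdyka; see [7]. It was proved recently by Ding [8] for analytic potentials, and by Do, Jentzen and Kuckuck [9] for definable $C^1$ potentials. Their main theorems concern one trajectory at a time. The new assertion of Theorem 3 is a single bound for all trajectories and all parameters, in any o-minimal structure. We use the uniformity to pass to cascades, and we need structures containing exp to treat tanh nets with unrestricted weights.

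Several of our tools have close precedents. Counterparts of Lemma 2 and of the tube coordinates appear in [8], as does the plan of excluding excursions by levels that can be crossed in only one direction. Such levels are also used in [9]. Lemma 4 combines the talweg method of [6] with a change of energy variable like that in [10]. The construction of the levels in [8] uses polynomial boundedness, which fails for exp. Here it is replaced by Lemma 7.

## Cascades as limits of gradient systems

Hirsch obtains a Liapunov function by giving a small weight to the energy of the later component. If the metric is given the same weight, the cascade becomes a limit of gradient systems.

**Proof of Theorem 2 from Theorem 3** For $\delta>0$, take the gradient system of $\sum_j\delta^jU_j$ in the coordinates $y^j=\delta^{j/2}x^j$. In the original coordinates it is

$$\dot x^j=-\nabla_{x^j}U_j-\sum_{i>j}\delta^{\,i-j}\nabla_{x^j}U_i .$$

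As $\delta\to0$, its solutions with a given initial value converge to the unique solution of (2), uniformly on compact intervals.

A definable set is a Boolean combination of boundedly many closed ones, so assume $S$ is closed. Suppose the solution of (2) is alternately in and out of $S$ at finitely many given times. For small $h$, and then small $\delta$, the approximating solution is alternately in and out of $\{\operatorname{dist}(\cdot,S)\le h\}$ at those times. Theorem 3, with $\delta$ and $h$ as further parameters, bounds their number. QED

**Proof of Theorem 1** The structure can be enlarged, remaining o-minimal, to contain the primitives of its continuous functions of one variable [11]. Use the coordinates $y_i=\int(d_i'/\kappa_ia_i)^{1/2}dx_i$. To a block $J$ assign

$$U_J=\tfrac12\sum_{i,k\in J}c_{ik}d_id_k-\sum_{i\in J}\Big[\int b_id_i'\,dx_i+\Big(I_i-\sum_{k\notin J}c_{ik}d_k\Big)d_i\Big].$$

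Then (1) reads $\dot y_i=-\partial U_J/\partial y_i$ for $i\in J$. Time can be included as a first component with potential $-t$. Apply Theorem 2 to the sets where $\dot x_i>0$. QED

The proof gives no explicit $N$, but for tanh nets $N$ grows at least exponentially with $n$, by the usual folding construction [12]. The map $s\mapsto\tanh(8s-2)-\tanh(8s-6)-\frac12$ is negative at $0$ and $1$ and exceeds $1$ at $\frac12$, so its $l$-th iterate has at least $2^l$ monotone pieces. One slow unit, $l$ pairs of fast units and a fast output unit trace this iterate as accurately as we like.

The rest of the paper proves Theorem 3. The notation of (1) is no longer in force.

## Definable sets

Every definable object below ranges over a definable family. *Constants*, and the bounds implied by "bounded" and "boundedly many", depend on the families but not on their members or on the trajectory. We use smooth cell decomposition, definable choice and uniform finiteness, all of which hold in families [4].

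An *arc* is a solution of $-\dot y\in\partial f(y)$ on a compact interval. We need the chain rule [13, Theorem 5.8]: along any absolutely continuous curve $x(t)$, for almost every $t$ we have $(f\circ x)'=v\cdot\dot x$ for all $v\in\partial f(x)$.

Write $d_X$ for the distance to $X$, with $d_\emptyset=\infty$. We prove the following by induction on $k$.

**Theorem 4** Let $X\subset\mathbf R^n$ be closed and definable, of dimension at most $k<n$. Let $g$ be a bounded definable function, locally Lipschitz on an open set disjoint from $X$. Let $W$ be a definable subset of that open set on which the local Lipschitz constant of $g$ is at most $C/d_X$. Then

$$\operatorname{Var}g:=\int_{\{t:\,y(t)\in W\}}|(g\circ y)'|\,dt$$

is bounded over all arcs missing $X$.

**Proof of Theorem 3 from Theorem 4** We may assume $S$ is closed and nonempty. Add a coordinate $y_{n+1}$ on which $f$ does not depend. Take $X=S\times\{0\}$, $g=y_{n+1}/d_X$ and the arcs $(y(t),h)$ with $h>0$. The variation of $h/(d_S(y(t))^2+h^2)^{1/2}$ is bounded independently of $h$. Letting $h\to0$ bounds the variation of the indicator function of $S$ along $y$. QED

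Theorem 4 is trivial for empty $X$. Assume it in dimensions below $k$. We make two reductions.

First, partition $W$ into smooth cells on which $g$ is smooth, and extend $g$ from each cell by nearest point retraction. This changes $(g\circ y)'$ only on a null subset of the time spent in the cell. So we may assume $g$ is $C^1$ near $W$, with $|\nabla g|\le C/d_X$ on $W$.

Second, decompose $X$ into $C^3$ graphs of bounded slope over open subsets of coordinate planes, and partition $W$ according to which graph is nearest. It suffices to treat the closure of one graph of dimension $k$. From now on $X$ denotes that graph, and $d=d_X$.

The letter $Y$ denotes a closed definable subset of $\bar X$ of dimension less than $k$, containing $\bar X\setminus X$. It will be enlarged finitely many times. Around $u\in X\setminus Y$ there is a *coordinate ball* in $X\setminus Y$ whose radius is a constant multiple of $d_Y(u)$.

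**Lemma 1** (a) If $b$ is bounded and definable on $X$, then $|\nabla b|\le C/d_Y$ off a suitable $Y$.

(b) If $h>0$ is definable on $X$ and $\epsilon>0$, then for suitable $Y$ and $\epsilon'>0$, the inequality $h(u)\le\epsilon'd_Y(u)$ implies $|\nabla h|\le\epsilon$ on the coordinate ball around $u$.

**Proof** (a) Choose $Y$ so that $\partial_ib$ is monotone and of constant sign on segments in the $i$-th coordinate direction that miss $Y$. In one of the two directions from $u$, $|\partial_ib|$ does not decrease. Integrate in that direction.

(b) Choose $Y$ so that the functions $\partial_ih\pm\epsilon/k$ have locally constant signs. If $|\partial_ih|>\epsilon/k$ on the ball, positivity of $h$ forces $h(u)>\epsilon'd_Y(u)$. QED

A *list* $B$ on a definable manifold $Z$ is a finite sequence of bounded definable functions. Put $|dB\,\xi|=\sum_{b\in B}|db\,\xi|$, and let $\|dB\|$ be its supremum over unit vectors. Partially defined functions are extended by zero.

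A definable family of covectors $\omega_{q,e}\in T_q^*Z$ is *dominated* if there is a list $B$ with $|\omega_{q,e}\xi|\le|dB\,\xi|$ for all $e$, all $\xi$, and all $q$ outside a definable set of lower dimension.

**Lemma 2** If $\omega_{q,e(q)}$ is dominated for every definable partial section $e(q)$, then the whole family is dominated.

**Proof** Suppose the covectors over $q$ were unbounded for all $q$ in a coordinate cube. Choose a section of norm at least $\Lambda$, where $\Lambda$ is a new parameter. Its dominating list has variation on coordinate lines bounded independently of $\Lambda$. Hence so is the integral of $\|dB\|$ over the cube, a contradiction.

So the covectors over $q$ form a bounded set for $q$ outside a set of lower dimension. Choose among them, definably, a basis of their span whose volume is at least half the supremum. By Cramer's rule every covector of the family has coefficients of size at most $2$ in this basis. Combine the lists that dominate the basis sections. QED

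For example, if $\psi(q,w)$ is bounded and definable and $w$ is a bounded real variable, there is a list with

$$|d_q\psi\,\xi|\le(1+|\partial_w\psi|)\,|dB\,\xi| \tag{3}$$

wherever $\psi$ is $C^1$, for $q$ outside a set of lower dimension. Indeed, along a section we have $d_q\psi=d[\psi(q,w(q))]-\partial_w\psi\,dw$.

The *cylinder* is $X\times(0,\infty)$, with points $q=(u,\rho)$. Gradients and norms are Euclidean, but we also use the hyperbolic distance given by $|dq|/\rho$ on $\mathbf R^n\times(0,\infty)$. A subset of the cylinder is *exceptional* if it lies within bounded hyperbolic distance of a definable subset of $\bar X\times(0,\infty)$ of dimension at most $k$. For example, $\{\rho\ge\epsilon d_Y(u)\}$ is exceptional.

A property holds for *generic* $q$ if it holds off an exceptional set. It then holds throughout the hyperbolic ball of any given constant radius around a generic point. In particular, a definable condition is constant along paths of bounded hyperbolic length from a generic point.

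**Lemma 3** (a) Given a list $B$ on the cylinder and $\epsilon>0$, we have $\rho\|dB\|\le\epsilon$ at generic points.

(b) An exceptional set is contained in the union of a set $\{\rho\ge\epsilon d_Y(u)\}$ and finitely many *zones* $\{K^{-1}\le\rho/\rho_j(u)\le K\}$, where the $\rho_j>0$ are definable and $K$ is a constant.

**Proof** (a) On a coordinate line, an interval on which $\rho\,\partial_ib$ exceeds a positive constant has bounded hyperbolic length, and likewise for $-b$. This includes the vertical lines. Each line has finitely many maximal such intervals, so their endpoints form a set of dimension at most $k$.

(b) A definable set of dimension at most $k$ lies in the union of some $Y\times(0,\infty)$ and finitely many graphs $\rho=\rho_j(u)$. Suppose $(u,\rho)$ is within bounded distance of $(u',\rho_j(u'))$, and $\rho<\epsilon d_Y(u)$. By Lemma 1(b) we can make the slope of $\rho_j$ between $u'$ and $u$ as small as we like. Then $\rho_j(u)$ is comparable to $\rho_j(u')$, and hence to $\rho$. QED

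## Lifted arcs

Let $Z$ be either the cylinder or the graph of a positive definable $C^3$ function $\rho_*$ on $X\setminus Y$. Let $P(q)$ be the orthogonal projection onto $T_qZ$. A *lift* of an arc to $Z$ is an absolutely continuous pair $(q,z)$, with $q=(u,\rho)\in Z$, such that

$$y=u+\rho z,\qquad \mathbf n(z):=\big(z,\tfrac12(|z|^2-1)\big)\perp T_qZ,\qquad |z|\le K_0, \tag{4}$$

where $K_0$ is a constant. We use two lifts.

By Lemma 1(a) the curvature of $X$ is at most $C/d_Y$. Hence where $d\le\epsilon d_Y$, with $\epsilon$ small, the nearest point $\pi(y)\in X$ is a $C^1$ function with bounded derivative. The *polar lift*, to the cylinder, is $q=(\pi(y),d(y))$. It has $|z|=1$.

For the graph, (4) says that $u$ is a critical point of $(|y-u|^2+\rho_*(u)^2)/\rho_*(u)$. Suppose $\rho_*\le\epsilon d_Y$ at $\pi(y)$, and $d(y)\le K_0\rho_*(\pi(y))/2$. Rescale so that $\rho_*(\pi(y))=1$. By Lemma 1, for suitable $Y$ and $\epsilon$, within unit distance of $\pi(y)$ the manifold $X$ is as $C^2$-close as we like to a plane, and $\rho_*$ to $1$. So there is a unique critical point there. It is nondegenerate and close to $\pi(y)$, and it is a $C^1$ function of $y$ with bounded derivative. This defines the *tube lift*. For this lift, $|z|$ is as close as we like to $d(y)/\rho_*(\pi(y))$. *When $d(y)=\rho_*(\pi(y))$ the two lifts coincide.*

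The induction hypothesis for $Y$, with Lemma 1(a), gives the following. For any list $B$ on $X$, after enlarging $Y$ and decreasing $\epsilon$,

$$\int|dB\,\dot u|\,dt\le C \tag{5}$$

for either lift. The integral is over all times at which that lift is defined.

For $\xi=(\xi_u,\xi_\rho)\in T_qZ$ put $L\xi=\xi_u+\xi_\rho z$. By (4), $|L\xi|=|\xi|$. The shape operator $A\xi=dP(\xi)\mathbf n(z)$ is symmetric on $T_qZ$. Differentiating (4) along any curve gives

$$\dot y=L\dot q+\rho\dot z,\qquad L^*\dot z=-A\dot q .$$

For $v\in\mathbf R^n$, let $v^\perp$ be its component orthogonal to the image of $L$, and put $\alpha=(1-\rho A)L^*v$. Then

$$v\cdot\dot y=\alpha\cdot\dot q+\rho\,v^\perp\cdot\dot z .$$

If $\dot y=-v$, we also get $\alpha=-(1-\rho A)^2\dot q$ and $\rho\dot z^\perp=-v^\perp$.

Let $\tau>0$ be a parameter. A *state* over $q$ is a triple $(z,\theta,v)$, where $z$ satisfies (4), $|\theta|\le1$ and $v\in\partial f(u+\rho z)$. Its *level* and *slope* are

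$$c=f(u+\rho z)+\tau\theta,\qquad p=(\rho^2|v^\perp|^2+\tau^2)^{1/2}.$$

By the chain rule, along a smooth curve of states

$$|\dot c-\alpha\cdot\dot q|\le p\,|(\dot z,\dot\theta)| . \tag{6}$$

To an arc on $[0,t_*]$ we assign $\theta=-t/t_*$ and $v=-\dot y$. We take $\tau$ so small that $\tau t_*\le\rho^2$ for every lift used. This is possible because $\rho\ge\min d/K_0>0$ and constants do not depend on $\tau$. With $\sigma=p/\rho^2$, a lifted arc then satisfies

$$\dot c\le\alpha\cdot\dot q-p\sigma,\qquad |\dot z|\le\sigma+C|dP\,\dot q| . \tag{7}$$

The covectors $\xi\mapsto\nabla g\cdot L\xi$, for $y\in W$ with $d(y)/\rho$ bounded below, are dominated. For along a section they equal $d(g\circ y)-\rho\nabla g\cdot dz$. So at such points, with $q$ outside a set of lower dimension, some list gives

$$|(g\circ y)'|\le|dB\,\dot q|+C\sigma . \tag{8}$$

We now replace the level by a bounded coordinate.

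**Lemma 4** There are a constant $D$, a list $B_0$ containing the entries of $P$, and a definable function $w=\Phi(q,c)$ with the following properties for $q$ outside a closed set of lower dimension. The function $\Phi$ is $C^1$, and $\Phi(q,\cdot)$ is an increasing diffeomorphism of $\mathbf R$ onto $(0,D)$. If $c(q,w)$ is its inverse and

$$m=\partial_wc,\qquad V=\nabla_qc,$$

then every state over $q$ of level $c(q,w)$ satisfies

$$m\le p,\qquad |(\alpha-V)\cdot\xi|\le p\,|dB_0\,\xi| .$$

**Proof** On each attained level choose definably a state whose slope is at most twice the infimum. Let $\varphi_1(q,c)$ be twice the sum of the absolute values of the $c$-derivatives of its coordinates $(z,\theta)$, or zero where this is undefined. For each $q$, outside finitely many values $c_j$, the function $\varphi_1$ is continuous, and by (6) $\varphi_1\ge1/p$ for every state of level $c$. Its primitive is a sum of increments of bounded monotone definable functions, so it is bounded and definable. Put

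$$\varphi=\max\Big\{\min(\varphi_1,\tau^{-1}),\ \tau^{-1}\sum_j\big(2-|c-c_j|/\tau\big)_+\Big\}+\frac{\gamma(q)}{(1+|c|)^2},$$

where $\gamma(q)>0$ makes $\int\varphi\,dc$ equal to a constant $D$. Then $\varphi$ is positive and continuous in $c$, and $\varphi\ge1/p$ for every state. Its primitive $\Phi=\int_{-\infty}^c\varphi$ is definable.

A definable function continuous in $c$ is jointly continuous for $q$ outside a set of lower dimension. It remains to check $C^1$ smoothness across finitely many smooth graphs $c=h(q)$. Put $F(q,s)=\Phi(q,h(q)+s)$. Then $d_qF(q,s)\to d_qF(q,0)$ as $s\to0$, outside a set of lower dimension. Otherwise some partial derivative of $F(\cdot,s)-F(\cdot,0)$ would stay away from zero on a fixed cube for all small $s$ of one sign, although this difference tends to zero. So the partial derivatives of $F$ are jointly continuous for $q$ outside a set of lower dimension, and $\Phi$ is $C^1$.

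Finally, along a section of states with level $c(q)$ we have $dc-V=m\,d[\Phi(q,c(q))]$. By (6) and $m\le p$, the covector $(\alpha-V)/p$ is dominated. Apply Lemma 2. QED

Put $\mu=m/\rho^2$. Call a lift *regular* for a list $B\supset B_0$ if it avoids the lower-dimensional sets excluded above and $\rho\|dB\|\le\epsilon$ along it, for a sufficiently small constant $\epsilon$. Lemma 4, (7) and the formula for $\alpha$ give

$$\mu\le\sigma,\qquad \mu\dot w\le\sigma\big(|dB_0\,\dot q|-\sigma\big),\qquad |\dot q+V|/\rho\le C|dB_0\,\dot q|+\epsilon\sigma . \tag{9}$$

The last inequality implies

$$|dB\,\dot q|\le2|dB\,V|+\sigma/10,\qquad |dB\,V|\le2|dB\,\dot q|+\sigma/10 . \tag{10}$$

The next lemma supplies a Liapunov function for $z$, up to the variation of a list on the base.

**Lemma 5** There are a list $B_*\supset B_0$ and a function $\Psi(q,c)\in[0,D]$, nondecreasing in $c$, such that along lifts regular for $B_*$

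$$\frac{d}{dt}\Psi(q,c)+\frac\sigma4\le|dB_*\,\dot q| .$$

Moreover, for each definable function $a$ on $Z$ there is a list $B$ with $|\frac d{dt}\Psi(q,a(q))|\le|dB\,\dot q|$ along absolutely continuous paths in $Z$. In both statements $q$ is to avoid a closed definable set of lower dimension.

**Proof** Put $\beta=|dB_0V|$ and $\chi=\mu/(\mu+\beta)$, and define

$$\Psi(q,c)=\int_0^{\Phi(q,c)}\chi(q,w)\,dw .$$

The function $\chi$ is definable and continuous, with values in $(0,1]$. It is $C^1$ off finitely many graphs $w=h(q)$, and for almost every $w$ a given path meets these only finitely often. Also $\int|\partial_w\chi|\,dw\le C$. So (3) gives a list $B$ with

$$\int_0^D|\chi(q(t_2),w)-\chi(q(t_1),w)|\,dw\le\int_{t_1}^{t_2}|dB\,\dot q|\,dt .$$

This proves the second statement. It also shows that $\Psi$ is absolutely continuous along a lift, with $\dot\Psi\le\chi\dot w+|dB\,\dot q|$.

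By (9) and (10),

$$\chi\dot w\le\frac{\sigma(2\beta-0.9\sigma)}{\mu+\beta}.$$

If $\sigma\ge4\beta$, this is at most $-\sigma/4$. If $\sigma<4\beta$, it is at most $2\sigma$, and (10) gives $\sigma\le14|dB_0\,\dot q|$. In both cases $\chi\dot w+\sigma/4\le32|dB_0\,\dot q|$. QED

## Barriers

In this section $Z$ is the cylinder. We find finitely many levels that a polar lift cannot cross upward. Between consecutive ones, the direction in which it crosses any definable graph of small slope will be essentially fixed. The point is that the levels are chosen before the graph.

We first compare lists at nearby points. Here $\mathrm D$ denotes covariant differentiation in the Euclidean metric of $Z$.

**Lemma 6** For each list $B$ containing the entries of $P$ there is a list $\bar B$ such that, for every $\epsilon>0$, the following holds for generic $q_0$. Let $q(s)$ be a path from $q_0$, defined for $s$ in a subinterval of $[0,D]$, with $|q'|\le4\rho$. Let $\xi(s)$ be an absolutely continuous tangent field along it, and $e\ge0$ an integrable function, with

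$$\Big|\frac{\mathrm D\xi}{ds}-\frac{\xi_\rho}\rho q'\Big|\le\rho\big(e(s)+2|dB\,\xi|\big).$$

Then $|dB\,\xi(s)|\le|d\bar B\,\xi(0)|+\epsilon\int_0^se$.

**Proof** Consider points $q=q_0+\rho_0\zeta\in Z$ within hyperbolic distance $4D$ of $q_0$ at which $\rho\|dB\|\le1$. For $b\in B$, the covectors $\xi\mapsto\nabla b(q)\cdot(\xi+\xi_\rho\zeta)$ at $q_0$ are dominated, since along a section they equal $d(b\circ q)-\rho_0\nabla b\cdot d\zeta$. Let $B'$ combine the dominating lists.

Along the path put $\hat\xi=\xi-(\xi_\rho/\rho)(q-q_0)$, so that $\xi=\hat\xi+\hat\xi_\rho\zeta$. With $\Delta=\xi'-(\xi_\rho/\rho)q'$ we have

$$\hat\xi'=\Delta-(\Delta_\rho/\rho)(q-q_0).$$

By symmetry of the second fundamental form, the normal part of $\xi'$ is at most $|q'|\,|dP\,\xi|$. Hence $|\hat\xi'|\le C\rho_0(e+|dB\,\xi|)$. If $\rho\|dB\|\le\epsilon'$ along the path, it follows that

$$|dB\,\xi(s)|\le|dB'\,\xi(0)|+C\epsilon'\int_0^s(e+|dB\,\xi|).$$

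Take $\epsilon'$ small and $\bar B=2B'$, and use Gronwall's inequality. QED

At points where $c(q,w)$ is $C^2$, define the symmetric operator

$$H=\operatorname{Hess}_qc-(V_\rho/\rho)\,\mathrm{Id}.$$

If $\nu\in T_qZ$ satisfies $\nu\cdot V=\rho\mu$, then the direction $dq/dw=-\rho\nu$ is tangent to a level set of $c$. Since $\partial_wV=\nabla m$, derivatives in this direction satisfy

$$\frac{dm}{dw}=M:=\partial_wm-\rho\,\nu\cdot\nabla m,\qquad \frac{\mathrm DV}{dw}-\frac{V_\rho}\rho\frac{dq}{dw}=E:=\nabla m-\rho H\nu .$$

Call such a $\nu$ *admissible* if $|\nu|\le4$ and $10\rho|E|<|M|$.

*All admissible vectors at a given point $(q,w)$ give $M$ the same sign.* Indeed, for two of them the symmetry of $H$ yields

$$|M-\tilde M|=\rho\,|\tilde\nu\cdot E-\nu\cdot\tilde E|<0.4\,(|M|+|\tilde M|).$$

Let $\mathcal A$ be the definable set of points $(q,w)$ having an admissible vector with $M<0$, and select one such vector definably. Over the complement of a lower-dimensional set, divide $Z\times(0,D)$ into strips by smooth graphs $w=h_j(q)$. Do this so that $c$ is $C^2$ on each strip, and each strip either misses $\mathcal A$ or lies in $\mathcal A$ with the selection smooth on it. Include the constant multiples of $1/100$ among the $h_j$.

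Let $B_1$ consist of $B_0$ and the $h_j$. Call $h_j$ a *barrier* at $q$ if

$$|dB_1V|\le\mu/10 \tag{11}$$

for all $w$ slightly greater than $h_j(q)$. Generically this condition is locally constant in $q$, and a strip just above $h_j$ satisfies (11) either everywhere or nowhere.

Where (11) holds, (10) gives $|dB_1\dot q|\le0.3\sigma$, and then (9) gives $\dot w\le-0.7\sigma$. Thus $w-h_j(q)$ is decreasing there. So *while a polar lift stays generic, it cannot pass from $w\le h_j$ to $w>h_j$ if $h_j$ is a barrier.*

**Lemma 7** Let $\lambda=\log(\rho/h(u))$ with $h>0$ definable, and put $r=\nabla\lambda\cdot V$. There is a list $B_2$ such that the following holds for generic $q$ with $\rho|\nabla\lambda|\le2$. If $|r|\ge\mu+|dB_2V|$ at two values of $w$ over $q$, and $r$ has opposite signs at them, then a barrier lies strictly between them.

**Proof** The field $\eta=\rho\nabla\lambda$ is definable, and $|\eta|\le2$ along all the paths we consider. The argument applies equally to $-\lambda$, so assume $r>0$ at the upper point. Let $B_3$ consist of the entries of $\eta$ and $P$, and large constant multiples of $B_1$ and $\bar B_1$. Let $B_2$ be a large constant multiple of $\bar B_3$.

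Where $|r|\ge\mu/2$ put $\psi=\mu/r$ and $\nu=\psi\eta$. Then $|\nu|\le4$ and $\nu\cdot V=\rho\mu$. Symmetry of the Hessian of $\lambda$ gives $\rho\nabla r=H\eta+\mathrm D_V\eta$, and we also have $\partial_wr=\nabla\lambda\cdot\nabla m$. Differentiating $m=\rho^2\psi r$ therefore yields

$$M=m\,\partial_w\psi/\psi,\qquad E/\rho=r\rho\nabla\psi+2\mu\nabla\rho+\psi\,\mathrm D_V\eta . \tag{12}$$

Refine the strips so that the conditions $r\ge\mu/2$ and $r\le-\mu/2$ are constant on each strip and each graph. On strips where one of them holds, arrange that $\psi$ is smooth and $\partial_w\psi$ has constant sign.

Follow solutions of $dq/dw=-\rho\nu$ downward from the upper point and upward from the lower point, each until $|\psi|$ first reaches $2$. The paths of $q$ have hyperbolic length at most $4D$. By genericity the dividing graphs have small slope there, so each curve crosses each graph at most once, in order. Since $r/\mu$ is continuous and changes sign between the starting points, both curves do reach $|\psi|=2$. Every strip or graph met by the upper curve lies above every one met by the lower curve.

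Let a prime denote $d/dw$ along either curve, so that $\psi'=\partial_w\psi-\rho\nu\cdot\nabla\psi$. By (3) and Lemma 3(a), with $\epsilon$ as small as we wish,

$$\rho|\nabla\psi|\le\epsilon(1+|\psi'|),\qquad |\partial_w\psi-\psi'|\le4\epsilon(1+|\psi'|). \tag{13}$$

Thus on each strip one of $\psi\pm w$ is monotone along the curve, and $\int|\psi'|\,dw\le C$ independently of $\epsilon$. By (12),

$$(\log|r|)'=\rho\,\eta\cdot\nabla\psi+2\nu_\rho .$$

Hence $|r|$ changes by at most a constant factor along the curve.

By (12) and (13), Lemma 6 applies to $\xi=V$ and $B_3$, with $e=|r|(4+\epsilon+\epsilon|\psi'|)$. At the starting point $|dB_2V|\le|r|$. The choice of $B_2$ therefore gives $|dB_3V|\le|r|$ along both curves.

Each curve starts with $|\psi|\le1$, so it has a final portion on which $|\psi|$ goes from $1$ to $2$ and stays in $[1,2]$. On these portions

$$|dB_3V|\le|r|\le\mu . \tag{14}$$

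If either portion has $w$-length greater than $1/100$, it crosses a multiple of $1/100$. That level is a barrier by (14), and we are done.

Otherwise each portion has a point, off the dividing graphs, where $\psi'\le-100$. For small $\epsilon$, (12)–(14) give at that point

$$|M|\ge0.45\,m|\psi'|,\qquad \rho|E|\le m\big(4+\epsilon+\epsilon|\psi'|\big).$$

So $\nu$ is admissible there. On the upper curve $\psi>0$ and $M<0$, while on the lower curve $\psi<0$ and $M>0$. Thus the upper of these two points belongs to $\mathcal A$ and the lower does not. Let $h_j$ be the lower boundary of the strip of the original division that contains the upper one. Then $h_j$ lies strictly between our starting points.

It remains to show that $h_j$ is a barrier. From the point just found in $\mathcal A$, follow $dq/dw=-\rho\nu$ downward, now using the selected admissible vector. This curve approaches the graph of $h_j$. Along it $m$ increases, because $M<0$, and $\rho$ changes by a bounded factor. Admissibility shows that the integral of $|E|/\rho$ up to any point is at most $C\mu$, evaluated at that point. Denote initial values by a subscript $0$. Lemma 6 gives

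$$|dB_1V|\le|d\bar B_1V_0|+C\epsilon\mu .$$

By (14) and the choice of $B_3$, the first term on the right is as small a multiple of $\mu_0$ as we wish, and $\mu_0\le C\mu$. So (11) holds along the curve, and therefore on a strip just above $h_j$. QED

## Excursions

**Lemma 8** Given $g$ and an exceptional set $T$, every arc missing $\bar X$ can be cut into boundedly many subarcs, each of which either has $\operatorname{Var}g\le C$ or has a polar lift avoiding $T$.

**Proof** Enlarge $T$ so that, outside it, polar lifts obey Lemma 5 and the barriers are continuous and cannot be crossed upward. Cover $T$ as in Lemma 3(b), with $\rho_1\ge\dots\ge\rho_J$.

The function $d/d_Y$ has local Lipschitz constant at most $2/d_Y$, so by induction it has bounded variation. We can therefore cut the arc into boundedly many pieces with either $d\ge\epsilon d_Y/2$ or $d\le\epsilon d_Y$. On the former, $\operatorname{Var}g$ is bounded by induction. So we may assume $d\le\epsilon d_Y$, with $Y$ as large and $\epsilon$ as small as the finitely many steps below require.

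We treat the zones in descending order. At step $j$ the arc satisfies $d<\rho_i(u)/K$ for all $i<j$, where $u=\pi(y)$. We cut it into boundedly many pieces, each of which either is of one of the two required kinds or satisfies $d<\rho_j(u)/K$. After step $J$ the remaining pieces avoid $T$.

For small $\epsilon_1$, Lemma 1(b) and induction bound the variation of $\min(\epsilon_1,\rho_j(u)/d_Y(u))$. On pieces with $\rho_j\ge\epsilon_1d_Y/2$ we have $d<\rho_j/K$ if $\epsilon$ is small enough. So we may assume $\rho_j\le\epsilon_1d_Y$, with $\epsilon_1$ as small as needed below.

*Choice of a collar.* Let $D$ be the constant of Lemma 4 for the cylinder, and put $\ell=16D+1$. The barriers divide $(0,D)$ into *bands*, with each barrier assigned to the band below it. Apply Lemma 7 with $h=\rho_j$. For generic $q$ with $\rho|\nabla\lambda|\le2$, in each band one of

$$r<\mu+|dB_2V|,\qquad -r<\mu+|dB_2V| \tag{15}$$

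holds for all $w$.

Let $B$ combine $B_2$ with the list $B_*$ of the cylinder. Take an exceptional set $T'\supset T$ outside which Lemma 7 applies, the choice in (15) is locally constant, and $\rho\|dB\|\le\epsilon_2$ for a small constant $\epsilon_2$. Cover $T'$ as in Lemma 3(b).

There are only finitely many zones, of constant width. So among finitely many widely spaced constant multiples $\rho_*>3K\rho_j$ of $\rho_j$, there is one whose *collar*

$$0\le\lambda\le\ell,\qquad \lambda=\log(\rho/\rho_*(u)),$$

misses these zones. After enlarging $Y$, the same multiple works along the whole arc. For small $\epsilon_1$, the collar over the arc misses $T'$ and has $\rho|\nabla\lambda|\le2$. Applying (3) on $X$, with the bounded variable $\rho/\rho_*$, gives a list $B'$ on $X$ such that in the collar

$$|dB\,\dot q|\le\epsilon_2|\dot\lambda|+|dB'\,\dot u| . \tag{16}$$

Let $s_1<s_2<\cdots$ be the successive times at which the polar lift reaches $\lambda=-1$ and $\lambda=\ell$ alternately. Let $t_i$ be the last zero of $\lambda$ in $(s_i,s_{i+1})$. The intervals $[t_{i-1},t_i]$ are alternately *outer excursions*, on which $\lambda\ge-1$ and $\lambda$ reaches $\ell$, and *inner excursions*, on which $\lambda\le\ell$ and $\lambda$ reaches $-1$. We bound their number.

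*Outer excursions.* On these the polar lift avoids $T$, so it can change bands only downward. Suppose it stays in one band, and the first alternative of (15) holds. By (9) and (10), in the collar

$$-\dot\lambda\le2\sigma+C|dB\,\dot q| .$$

Take a passage through the collar from $\lambda=\ell$ to $\lambda=0$, and let $R$ be the integral of the negative part of $\dot\lambda$ over it. Then $R\ge\ell$ and $\int|\dot\lambda|\le2R$. Lemma 5 and (16) give

$$R\le8D+C\epsilon_2R+C\int|dB'\,\dot u|,$$

with $C$ independent of $\epsilon_2$. Taking $C\epsilon_2\le\frac12$, we find $\int|dB'\,\dot u|\ge1/(2C)$. For the second alternative of (15), use an ascending passage.

By (5), only boundedly many outer excursions stay in one band. Each of the others starts above some barrier and ends on or below it.

*Inner excursions.* Now let $\Psi$ be the function of Lemma 5 for the graph of $\rho_*$, with $K_0=2e^\ell$. For suitable $Y$ and small $\epsilon_1$, the tube lift exists and is regular whenever $\lambda\le\ell$. At the times $t_i$ it coincides with the polar lift. Consider the bounded sequence $\Psi_i=\Psi(q(t_i),c(t_i))$.

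On an inner excursion $|z|$ goes from $1$ to less than $\frac12$. By (5), (7) and Lemma 5, if there are $N$ inner excursions, the increments of $\Psi_i$ over them add up to at most $C-N/8$.

Suppose an outer excursion starts above a barrier $h$ and ends on or below it. Let $a(q)=c(q,h(q))$ be the level of that barrier, restricted to the graph of $\rho_*$. Since $\Psi$ is monotone in $c$, the increment of $\Psi_i$ is at most the increment of $\Psi(q,a(q))$ along the path $(\pi(y),\rho_*(\pi(y)))$. There are boundedly many barriers, so by Lemma 5 and (5) these increments have bounded sum. The remaining outer excursions are boundedly many, and each contributes a bounded amount.

Hence $N$ is bounded. The times $s_i$ therefore cut the arc into boundedly many pieces, with $\lambda\ge-1$ or $\lambda\le\ell$ throughout each. Pieces of the first kind have polar lifts avoiding $T$.

On pieces of the second kind, the tube lift has bounded $\int\sigma$ and $\int|\dot z|$, again by (5), (7) and Lemma 5. Cut them into boundedly many pieces on which $z$ is nearly constant. On each of these, either $d<\rho_j/K$, or $d/\rho_*$ is bounded below. In the latter case (8) bounds $\operatorname{Var}g$. This completes step $j$. QED

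## Averaging

Lemma 8 controls the variation accumulated in exceptional sets. Because its bound is uniform, we can integrate it over a family of such sets.

**Lemma 9** For each bounded definable function $b$ on the cylinder there is an exceptional set $T$ such that $\int|db\,\dot q|\le C$ for every polar lift avoiding $T$.

**Proof** Use the graph coordinates to identify the cylinder with an open subset of $\mathbf R^k\times(0,\infty)$. For $e\in\mathbf R^{k+1}$ with $|e|\le\frac12$, let $G_e(q)=q+\rho e$. This is an invertible linear map, and it moves points a bounded hyperbolic distance.

Consider the covectors $d(b\circ G_e^{-1})$, at images of points where $\rho|\nabla b|\le1$. They are dominated by Lemma 2, because there $b\circ G_e^{-1}$ has bounded derivative in $e$. So there is a list $B$ such that, for generic $q$ and all such $e$,

$$|db\,\xi|\le|d(B\circ G_e)\,\xi| . \tag{17}$$

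In a sufficiently fine finite net of unit vectors there is, at each point where $B$ is smooth, an $e$ with $|\nabla b'|\le C|\partial_eb'|$ for all $b'\in B$. For generic $q$, the same $e$ works along the segment $G_{se}(q)$, $|s|<\frac12$, and each $\partial_eb'$ has constant sign there. We may treat each $e$ separately.

Fix $b'\in B$. Where $\partial_eb'=0$ it contributes nothing to (17). Elsewhere, for generic $q$, let $g_\gamma(q)$ be the solution $s\in(-\frac12,\frac12)$ of $b'(G_{se}q)=\gamma$, when there is one. Implicit differentiation and a change of variables give

$$\rho|\nabla g_\gamma|\le C,\qquad \int|dg_\gamma\,\xi|\,d\gamma=\int_{-1/2}^{1/2}|d(b'\circ G_{se})\,\xi|\,ds .$$

The domain of $g_\gamma$ lies within bounded hyperbolic distance of $\{b'=\gamma,\ \nabla b'\ne0\}$. So it is exceptional, uniformly in $\gamma$. Apply Lemma 8 to this set and to the function $g_\gamma(\pi(y),d(y))$. Subarcs whose lifts avoid the domain contribute nothing, so $\int|dg_\gamma\,\dot q|\,dt\le C$ for every $\gamma$. Integrate over the bounded range of $\gamma$, sum over $b'$, and use (17). QED

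**Proof of Theorem 4** Let $B$ combine the list in (8) with the list $B_*$ of Lemma 5, both for the cylinder. Choose an exceptional set $T$ outside which (8) and Lemma 5 hold for polar lifts, and Lemma 9 applies to every member of $B$. By Lemma 8 it suffices to consider an arc whose polar lift avoids $T$. On such an arc Lemma 9 bounds $\int|dB\,\dot q|$, Lemma 5 then bounds $\int\sigma$, and (8) bounds $\operatorname{Var}g$. This completes the induction. QED
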